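# A SHORT PROOF OF THE QUANTIFIER-FREE DESCRIPTION OF THE SOLUTION SET OF A GENERALIZED INTERVAL-QUANTIFIER LINEAR EQUATION

Claude

*Autonomous unpublished manuscript*

## Introduction

When the coefficients of a linear model are known only within bounds, the model becomes an interval system

$$
\mathbf A x=\mathbf b, \tag{1}
$$

with an interval $m\times n$ matrix $\mathbf A$, an interval $m$-vector $\mathbf b$ and an unknown $x\in\mathbb R^n$. Interval objects are printed in bold. To say what a solution of (1) is, one attaches a quantifier to each coefficient and fixes the order of these quantifiers.

If all the quantifiers are existential, one obtains the united solution set (W. Oettli, W. Prager (1964) [1]). The prefixes $(\forall A\in\mathbf A)(\exists b\in\mathbf b)$ and $(\forall b\in\mathbf b)(\exists A\in\mathbf A)$ give the tolerable and the controllable solution sets. All three are sets of AE-solutions (S.P. Shary (1995), see [2]), which are defined by formulas of the form

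$$
(\forall A'\in\mathbf A')(\forall b'\in\mathbf b')(\exists A''\in\mathbf A'')(\exists b''\in\mathbf b'')\quad (A'+A'')x=b'+b''. \tag{2}
$$

Two ways of removing the quantifiers from (2) are classical; see [2] and the introduction of [3]. We recall them as background and do not use them in the proofs.

**Theorem 1** (S.P. Shary). Formula (2) is equivalent to the inclusion $\mathbf A'x-\mathbf b'\subseteq\mathbf b''-\mathbf A''x$.

**Theorem 2** (J. Rohn). Formula (2) is equivalent to the inequality

$$
|\operatorname{mid}(\mathbf A'+\mathbf A'')x-\operatorname{mid}(\mathbf b'+\mathbf b'')|\le(\operatorname{rad}\mathbf A''-\operatorname{rad}\mathbf A')|x|+\operatorname{rad}\mathbf b''-\operatorname{rad}\mathbf b',
$$

where mid and rad denote midpoint and radius.

Prefixes with arbitrary alternation were studied by A.A. Vatolin (1984) [4] for nonnegative $x$. The interpretation of such a prefix as a game also goes back to that paper. I.A. Sharaya (2014) [5] described the solutions of systems of inequalities with any prefix. For systems of equations, V. Kreinovich (2014) [6] used quantifier elimination to test a given vector in $O(mn)$ operations.

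A.V. Lakeyev and I.A. Sharaya (2018) [3, Theorem 3] extended Theorem 1 to any number of alternations. Their result holds in ordered vector spaces under two assumptions: the interval operators involved map points to intervals, and sums of intervals are intervals. Their proof has three stages. The second assumption is first converted into a criterion for two intervals to meet. This yields a criterion for an interval to lie in a suitable translate of another. An induction then absorbs the outermost block of quantifiers into the next one and applies the theorem to the modified data.

For one real affine function, a formula of the same kind was given by E. Goubault and S. Putot (2023) [7, Proposition 1]. Their starting point is a recursion that expresses each quantifier as a union or an intersection of sets.

The aim of this paper is a simpler proof of the Lakeyev–Sharaya theorem, under the same two assumptions. We do not eliminate quantifiers one after another, and we need no auxiliary lemmas. Necessity follows by testing just two choices of the universal variables: all upper endpoints and all lower endpoints. Sufficiency follows from a single identity between sums of intervals, formula (10) below.

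The device behind the sufficiency argument, keeping the state of a game inside a prescribed chain of sets, is borrowed from pursuit theory. It underlies the geometric differences and alternating sums of L.S. Pontryagin [8] and the stable bridges of N.N. Krasovskii and A.I. Subbotin [9]. In the scalar case, the intervals of our chain are those given by the formula of [7].

Section 1 contains the definitions and Section 2 the proof. Section 3 deduces the description by inequalities with moduli [3, Theorems 6 and 7], for spaces with enough multipliers.

## 1. Generalized interval-quantifier linear equations in ordered vector spaces

Let $\mathbb E$ and $\mathbb F$ be real ordered vector spaces. An *interval* in $\mathbb F$ is a set

$$
\mathbf a=[\underline a,\overline a]=\{y\in\mathbb F\mid \underline a\le y\le\overline a\},\qquad \underline a\le\overline a .
$$

Its *width* is $\operatorname{wid}\mathbf a=\overline a-\underline a$. The inclusion $\mathbf a\subseteq\mathbf b$ holds exactly when $\underline b\le\underline a$ and $\overline a\le\overline b$.

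For linear operators from $\mathbb E$ to $\mathbb F$, we write $A\le B$ if $B-A$ maps positive elements to positive elements. *Interval operators* are the intervals with respect to this relation. All operations on sets are elementwise. For instance, $\mathbf Ax=\{Ax\mid A\in\mathbf A\}$ and $-\mathbf a=[-\overline a,-\underline a]$.

**Definition 1.** The space $\mathbb F$ has *property S* if the sum of any two intervals in $\mathbb F$ is an interval.

This is the Riesz decomposition property, called the theorem on the sum of intervals in [3]. The set $\mathbf a+\mathbf b$ always has least element $\underline a+\underline b$ and greatest element $\overline a+\overline b$. Property S therefore says that

$$
\mathbf a+\mathbf b=[\underline a+\underline b,\ \overline a+\overline b]. \tag{3}
$$

Fix $\kappa\ge1$, interval operators $\mathbf A_i',\mathbf A_i''$ from $\mathbb E$ to $\mathbb F$, and intervals $\mathbf b_i',\mathbf b_i''$ in $\mathbb F$, for $i=1,\dots,\kappa$.

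**Definition 2** [3]. The solution set $\varXi^\kappa$ of the *generalized interval-quantifier linear equation* with these data consists of all $x\in\mathbb E$ such that

$$
\begin{gathered}
(\forall A_\kappa'\in\mathbf A_\kappa')(\forall b_\kappa'\in\mathbf b_\kappa')(\exists A_\kappa''\in\mathbf A_\kappa'')(\exists b_\kappa''\in\mathbf b_\kappa'')\ \cdots\\
\cdots\ (\forall A_1'\in\mathbf A_1')(\forall b_1'\in\mathbf b_1')(\exists A_1''\in\mathbf A_1'')(\exists b_1''\in\mathbf b_1'')\quad
\sum_{i=1}^{\kappa}(A_i'+A_i'')x=\sum_{i=1}^{\kappa}(b_i'+b_i'').
\end{gathered} \tag{4}
$$

System (1) with an arbitrary prefix is a special case: give each coefficient a block of its own, and set all other data of that block equal to zero.

## 2. Quantifier-free description of the solution set in interval arithmetic

**Theorem 3** (A.V. Lakeyev, I.A. Sharaya [3, Theorem 3]). Let $x\in\mathbb E$, and assume that

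1) the sets $\mathbf A_i'x$ and $\mathbf A_i''x$ are intervals in $\mathbb F$ for $i=1,\dots,\kappa$;

2) $\mathbb F$ has property S.

Then $x\in\varXi^\kappa$ if and only if

$$
\sum_{i=1}^{\kappa}(\mathbf A_i'x-\mathbf b_i')\subseteq\sum_{i=1}^{\kappa}(\mathbf b_i''-\mathbf A_i''x), \tag{5}
$$

$$
\sum_{i=1}^{l}\operatorname{wid}(\mathbf A_i'x-\mathbf b_i')\le\sum_{i=1}^{l}\operatorname{wid}(\mathbf b_i''-\mathbf A_i''x),\qquad l=1,\dots,\kappa-1. \tag{6}
$$

**Proof.** By 1) and 2), the sets

$$
\mathbf U_i=\mathbf A_i'x-\mathbf b_i'=[\underline u_i,\overline u_i],\qquad
\mathbf V_i=\mathbf b_i''-\mathbf A_i''x=[\underline v_i,\overline v_i]
$$

are intervals. The variables of block $i$ enter (4) only through $u_i=A_i'x-b_i'$ and $v_i=b_i''-A_i''x$. Hence (4) reads

$$
(\forall u_\kappa\in\mathbf U_\kappa)(\exists v_\kappa\in\mathbf V_\kappa)\cdots(\forall u_1\in\mathbf U_1)(\exists v_1\in\mathbf V_1)\quad\sum_{i=1}^\kappa u_i=\sum_{i=1}^\kappa v_i. \tag{7}
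$$

Put

$$
p_l=\sum_{i=1}^l(\underline v_i-\underline u_i),\qquad q_l=\sum_{i=1}^l(\overline v_i-\overline u_i),\qquad p_0=q_0=0 .
$$

Written in terms of endpoints by (3), conditions (5) and (6) become, respectively,

$$
p_\kappa\le0\le q_\kappa\qquad\text{and}\qquad p_l\le q_l\quad(l=1,\dots,\kappa-1). \tag{8}
$$

Read (7) as a game with rounds $l=\kappa,\dots,1$. In round $l$ the first player picks $u_l$, and then the second player picks $v_l$. Keep the running balance

$$
t_\kappa=0,\qquad t_{l-1}=t_l+u_l-v_l. \tag{9}
$$

Formula (7) says that the second player can force $t_0=0$.

*Necessity.* Let the second player follow a winning strategy. Fix $l\in\{1,\dots,\kappa\}$ and any play of the rounds preceding round $l$. This fixes $t_l$, and every continuation satisfies $t_l=\sum_{i=1}^l(v_i-u_i)$.

The continuation in which the first player always picks $\overline u_i$ gives $t_l\le q_l$, because $v_i\le\overline v_i$. The one in which he always picks $\underline u_i$ gives $t_l\ge p_l$, because $v_i\ge\underline v_i$. Thus $p_l\le t_l\le q_l$ for every $l$. Since $t_\kappa=0$, we obtain (8).

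*Sufficiency.* By (8), the sets $\mathbf W_l=[p_l,q_l]$, $l=0,\dots,\kappa$, are intervals, and $t_\kappa=0\in\mathbf W_\kappa$. Moreover,

$$
\mathbf W_l+\mathbf U_l=\mathbf W_{l-1}+\mathbf V_l,\qquad l=1,\dots,\kappa, \tag{10}
$$

because by (3) the two sides are intervals with the same endpoints. So if $t_l\in\mathbf W_l$, then for any $u_l\in\mathbf U_l$ we can write $t_l+u_l=t_{l-1}+v_l$ with $t_{l-1}\in\mathbf W_{l-1}$ and $v_l\in\mathbf V_l$. The second player answers with this $v_l$, and the game ends with $t_0\in\mathbf W_0=\{0\}$. The theorem is proved.

**Remark 1.** For $\kappa=1$, formula (7) is just the inclusion $\mathbf U_1\subseteq\mathbf V_1$, and assumptions 1) and 2) are not needed. This gives Theorem 1.

**Remark 2.** Once the intervals $\mathbf U_i,\mathbf V_i$ are given, the proof that (7) is equivalent to (8) uses property S only in (10). The property cannot be omitted there. For $a,b\ge0$, take $\kappa=2$ and

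$$
\mathbf U_1=\{0\},\qquad\mathbf V_1=[0,a],\qquad\mathbf U_2=[0,a+b],\qquad\mathbf V_2=[0,b].
$$

Then (8) holds, while (7) asserts that $[0,a+b]\subseteq[0,a]+[0,b]$. Up to translation, this inclusion for all $a,b\ge0$ is property S.

**Remark 3.** If $\mathbb F$ is a vector lattice, the answer of the second player can be written explicitly:

$$
v_l=\underline v_l\vee(t_l+u_l-q_{l-1}).
$$

Indeed, $s=t_l+u_l$ satisfies $p_{l-1}+\underline v_l\le s\le q_{l-1}+\overline v_l$. Hence $v_l\in\mathbf V_l$ and $s-v_l=(s-\underline v_l)\wedge q_{l-1}\in\mathbf W_{l-1}$.

## 3. The Oettli–Prager formula and the description of the solution set by inequalities with moduli

To turn (8) into inequalities in $x$, we need the endpoints of $\mathbf Ax$. In this section $\mathbb E$ is a vector lattice, so that $x=x^+-x^-$ and $|x|=x^++x^-$. A *multiplier* of an ordered vector space is a linear operator $\tau$ on it with $0\le\tau\le I$.

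**Definition 3** [3]. The space $\mathbb F$ has *property C* if, whenever $0\le y\le z$ in $\mathbb F$, some multiplier $\tau$ satisfies $\tau z=y$. The lattice $\mathbb E$ has *property D* if, whenever $y\wedge z=0$ in $\mathbb E$, some multiplier $\zeta$ satisfies $\zeta y=y$ and $\zeta z=0$.

Diagonal matrices show that $\mathbb R^n$ with the coordinatewise order has both properties.

We write interval operators and intervals in centred form: $\mathbf A=[\check A-\Delta,\check A+\Delta]$ and $\mathbf b=[\check b-\delta,\check b+\delta]$. The next result is known [3, Lemma 3 and Theorem 5] and plays no part in the proof of Theorem 3. For completeness we give its proof, using the multiplier construction of [3] in a shortened form.

**Theorem 4.** Let $\mathbb E$ have property D and let $\mathbb F$ have property C. Then $\mathbb F$ has property S, and for every interval operator $\mathbf A$ and every $x\in\mathbb E$,

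$$
\mathbf Ax=[\check Ax-\Delta|x|,\ \check Ax+\Delta|x|]. \tag{11}
$$

**Proof.** By property C, any point of the right-hand side of (3) has the form $\underline a+\underline b+\tau(\operatorname{wid}\mathbf a+\operatorname{wid}\mathbf b)$ for a multiplier $\tau$. It is thus the sum of $\underline a+\tau\operatorname{wid}\mathbf a\in\mathbf a$ and $\underline b+\tau\operatorname{wid}\mathbf b\in\mathbf b$. This proves property S.

Put $H=2\Delta$. Subtracting $(\check A-\Delta)x$ from both sides reduces (11) to

$$
\{Tx\mid0\le T\le H\}=[-Hx^-,\ Hx^+].
$$

The left-hand side is contained in the right-hand side because $Tx=Tx^+-Tx^-$.

Conversely, let $y\in[-Hx^-,Hx^+]$, so that $0\le y+Hx^-\le H|x|$. Choose multipliers $\tau$ of $\mathbb F$ and $\zeta$ of $\mathbb E$ with $\tau H|x|=y+Hx^-$, $\zeta x^+=x^+$ and $\zeta x^-=0$. Set

$$
T=\tau H\zeta+(I-\tau)H(I-\zeta).
$$

Then $0\le T\le H\zeta+H(I-\zeta)=H$, and

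$$
Tx=\tau Hx^+-(I-\tau)Hx^-=\tau H|x|-Hx^-=y .
$$

The theorem is proved.

For the data of Definition 2, put

$$
c(x)=\sum_{i=1}^\kappa\bigl((\check A_i'+\check A_i'')x-\check b_i'-\check b_i''\bigr),\qquad
r_l(x)=\sum_{i=1}^l\bigl((\Delta_i''-\Delta_i')|x|+\delta_i''-\delta_i'\bigr).
$$

**Theorem 5** [3, Theorems 6 and 7]. Let $\mathbb E$ have property D and let $\mathbb F$ have property C. Then $x\in\varXi^\kappa$ if and only if

$$
-r_\kappa(x)\le c(x)\le r_\kappa(x)\qquad\text{and}\qquad r_l(x)\ge0\quad(l=1,\dots,\kappa-1). \tag{12}
$$

If $\mathbb F$ is also a vector lattice, the first condition can be written as $|c(x)|\le r_\kappa(x)$.

**Proof.** By Theorem 4, the assumptions of Theorem 3 hold. The interval $\mathbf U_i$ has midpoint $\check A_i'x-\check b_i'$ and radius $\Delta_i'|x|+\delta_i'$. The interval $\mathbf V_i$ has midpoint $\check b_i''-\check A_i''x$ and radius $\Delta_i''|x|+\delta_i''$. Consequently

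$$
p_\kappa=-c(x)-r_\kappa(x),\qquad q_\kappa=-c(x)+r_\kappa(x),\qquad q_l-p_l=2r_l(x),
$$

and (8) becomes (12). The last assertion follows from $|c|=c\vee(-c)$. The theorem is proved.

**Remark 4.** For $\mathbb E=\mathbb R^n$ and $\mathbb F=\mathbb R^m$ with the coordinatewise orders, Theorems 3 and 5 apply to all interval data. In particular, they cover system (1) with any prefix. For $\kappa=1$, Theorem 5 reduces to Theorem 2.

## Conclusion

We have reproved the Lakeyev–Sharaya description of $\varXi^\kappa$ under its original assumptions, that the sets $\mathbf A_i'x$, $\mathbf A_i''x$ and all sums of intervals are intervals. Two extreme plays of the first player show that a winning second player must keep the balance $t_l$ between $p_l$ and $q_l$. Identity (10) shows that he can do so whenever these bounds are consistent and admit the initial balance $0$. For spaces with properties D and C, the description by inequalities with moduli follows by computing $p_l$ and $q_l$.

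## References

1. W. Oettli, W. Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numer. Math.* 6 (1964), 405–409.
2. S.P. Shary. A new technique in systems analysis under interval uncertainty and ambiguity. *Reliable Computing* 8 (2002), 321–418.
3. A.V. Lakeyev, I.A. Sharaya. Quantifier-free description of the solutions set of the generalized interval-quantifier system of linear equations. arXiv:1809.01184 (2018). In Russian.
4. A.A. Vatolin. Problems of linear programming with interval coefficients. *Zh. Vychisl. Mat. Mat. Fiz.* 24 (1984), no. 11, 1629–1637. In Russian.
5. I.A. Sharaya. Quantifier-free descriptions for interval-quantifier linear systems. *Trudy Inst. Mat. Mekh. UrO RAN* 20 (2014), no. 2, 311–323. Extended English version: arXiv:1802.09199.
6. V. Kreinovich. Asymptotically optimal algorithm for checking whether a given vector is a solution to a given interval-quantifier linear system. Technical Report UTEP-CS-14-69, University of Texas at El Paso, 2014.
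7. E. Goubault, S. Putot. Guaranteed approximations of arbitrarily quantified reachability problems. arXiv:2309.07662 (2023).
8. L.S. Pontryagin. Linear differential games of pursuit. *Mat. Sb.* 112(154) (1980), no. 3(7), 307–330. English translation: *Math. USSR-Sb.* 40 (1981), no. 3, 285–303.
9. N.N. Krasovskii, A.I. Subbotin. *Game-Theoretical Control Problems.* Springer, New York, 1988.
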